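\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumptions}{Assumptions}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}
\begin{center}
{\LARGE Optimal prediction and the limits of long autoregressions\\[4pt] for heavy-tailed processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how well a fractional ARIMA process with infinite variance can be predicted from a finite past. Suppose that the memory parameter $d$ is not an integer and that the innovations have a smooth density with tail index $\alpha\in(0,2)$. The best forecast from $p$ observations has an excess logarithmic loss asymptotic to
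$$\Big(\frac1\alpha-\frac12\Big)^2\frac{\log^2p}{2\pi^2p}.$$
This replaces the Gaussian law $d^2/(2p)$, and the constant depends on $\alpha$ alone. The optimum is approached by a likelihood-based extrapolation of the residuals. In contrast, every autoregression of order $p$ has excess loss at least of order $\min(1,p^{1-\alpha})$, whichever lags are selected. For arbitrary i.i.d.\ innovations, we also prove that autoregressions approximate every minimum phase linear process if and only if the variance is finite.
\end{abstract}

keywords: autoregressive approximation; finite prediction error; heavy tails; long memory; nonlinear prediction; subset selection

\section{Introduction}

Autoregressive (AR) models owe much of their importance to approximation. When the variance is finite, AR filters of growing order recover the innovations of any minimum phase linear process, by Beurling's theorem \cite{Beurling}. One can therefore forecast with a long autoregression without identifying the true model; see \cite{Akaike} and \cite{Poskitt}. For fractional ARIMA (ARFIMA) processes with $0<d<1/2$, the cost of a finite order $p$ is known exactly: the relative excess mean square error is asymptotic to $d^2/p$ (\cite{Hosking}, \cite{Inoue}). See \cite{Godet} for truncated predictors and \cite{CK} for recent work on fractional Gaussian noise. In the Gaussian case no nonlinear predictor does better. Sang and Sun \cite{SangSun} cite such approximations as a reason to fit long sparse autoregressions, and they use a penalized conditional likelihood to accommodate heavy tails. Their oracle theorem assumes a true AR model of fixed order and four moments. A prior question remains. With heavy tails, how much does a long autoregression lose, and what can the best procedure achieve?

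Prediction theory for causal models with infinite variance has mainly been linear. Minimum dispersion predictors for ARMA processes were obtained in \cite{ClineBrockwell}. Stable ARFIMA processes were constructed in \cite{KT}, and their linear prediction was studied in \cite{Kokoszka}. Convergence rates for AR representations of stable moving averages are given in \cite{ChengHarris}. On the nonlinear side, \cite{Kanter} and \cite{SSW} bound the prediction error from the infinite past by entropy methods. We know of no earlier result giving even the order of the optimal finite-past error for a fractional model with infinite variance.

We prove three theorems. The first gives the exact asymptotics of this error, for every $\alpha\in(0,2)$ and every non-integer $d$ in the stationary range. The memory parameter disappears from the leading term, and a factor $\log^2p$ appears. The second shows that all autoregressions are worse by a power of $p$, and it determines what lag selection can save. The third shows that finite variance is necessary as well as sufficient for the general AR approximation property. It makes no assumption on the innovation law.

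We use the following conventions. The letters $c,C$ denote positive constants which may change from line to line and may depend on the model and on fixed auxiliary parameters. We write $x\asymp y$ if $cy\le x\le Cy$, and $x\sim y$ if $x/y\to1$. The backshift operator is $B$, and $\KL(f\|q)=\int f\log(f/q)$. A power series is identified with its coefficient sequence, and $\|e\|_r^r=\sum_j|e_j|^r$.

Section 2 states the results, Section 3 discusses them, and Section 4 concludes. The proofs are in Section 5. Four lemmas are proved in the Appendix.

\section{Main results}

We consider the linear process
\begin{equation}\label{model}
X_t=\sum_{j\ge0}\psi_jZ_{t-j},\qquad \Psi(z)=\sum_{j\ge0}\psi_jz^j,\qquad\psi_0=1,
\end{equation}
where the $\psi_j$ are real and $Z,\{Z_t\}$ are i.i.d. The following assumptions apply to all results except Theorem \ref{T3}.

\begin{assumptions}\label{A1}
\begin{enumerate}
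\item $Z$ has a density $g$ with $g(z)\asymp(1+|z|)^{-1-\alpha}$, where $0<\alpha<2$. If $\alpha>1$, then $EZ=0$.
\item $\log g$ is twice continuously differentiable, and its first two derivatives are bounded.
\end{enumerate}
\end{assumptions}

\begin{assumptions}\label{A2}
\begin{enumerate}
\item $\Psi(z)=\eta(z)(1-z)^{-d}$, where $\eta(0)=1$ and $\eta$ is a ratio of real polynomials without zeros in $|z|\le1$.
\item $d<1-1/\alpha$, and $d$ is not an integer.
\end{enumerate}
\end{assumptions}

\begin{example}
The Student $t$ law with $\alpha<2$ degrees of freedom and the symmetric $\alpha$-stable law satisfy Assumptions \ref{A1}. The inequality $d<1-1/\alpha$ is the condition for convergence of (\ref{model}); see \cite{KT}. Long memory means $d>0$, which requires $\alpha>1$.
\end{example}

A forecast is a conditional density $q(\cdot\mid X_1,\dots,X_p)$ for $X_{p+1}$. We compare its log likelihood with that of a forecaster who knows all past innovations, and define
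\begin{equation}\label{loss}
\Delta_p=\inf_qE\log\frac{g(Z_{p+1})}{q(X_{p+1}\mid X_1,\dots,X_p)}.
\end{equation}
The true conditional density attains the infimum. For Gaussian innovations and $0<d<1/2$, the results quoted above give $\Delta_p\sim d^2/(2p)$. Put
$$\beta=\frac1\alpha-\frac12 .$$

\begin{theorem}\label{T1}
Under Assumptions \ref{A1} and \ref{A2},
$$\Delta_p\sim\frac{\beta^2}{2\pi^2}\,\frac{\log^2p}{p}\qquad(p\to\infty).$$
\end{theorem}

The corresponding cumulative loss can be attained without knowing the filter. Fix $g$ and the ARMA orders. Let $\Theta$ be a bounded set of vectors $\boldsymbol\theta=(d,\text{ARMA coefficients})$ satisfying Assumptions \ref{A2}, and let $p_{\boldsymbol\theta}$ be the joint density of $X_1,\dots,X_N$. Let $q_N$ be the average of $p_{\boldsymbol\theta}$ over a smallest $\exp(-\log^2N)$-net contained in $\Theta$. Its successive conditional densities are forecasts.

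\begin{corollary}\label{C1}
For every $\boldsymbol\theta\in\Theta$,
$$E_{\boldsymbol\theta}\log\frac{\prod_{t=1}^Ng(Z_t)}{q_N(X_1,\dots,X_N)}\sim\frac{\beta^2}{6\pi^2}\log^3N.$$
No choice of $q_N$, even one depending on $\boldsymbol\theta$, has a smaller leading constant.
\end{corollary}

An AR forecast has the form $q_0(x-\sum_j\phi_jX_{p+1-j})$. The residual density $q_0$ is arbitrary, so an intercept is included. Let $\Delta_p^{AR}$ be the infimum in (\ref{loss}) over AR forecasts with lags $1,\dots,p$. Let $\Delta_s^{sub}$ be the infimum over AR forecasts of any order having at most $s$ nonzero coefficients.

\begin{theorem}\label{T2}
Under Assumptions \ref{A1} and \ref{A2}, the following hold as $p,s\to\infty$.
\begin{enumerate}
\item $\Delta_p^{AR}\ge c\min(1,p^{1-\alpha})$.
\item If $\alpha>1$ and $d>-1/\alpha$, then $\Delta_p^{AR}\asymp p^{1-\alpha}$.
\item If $d>0$, then $\Delta_s^{sub}\asymp s^{1-\alpha(1+d)}$.
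\end{enumerate}
\end{theorem}

Now let the law of $Z$ be arbitrary. Call $\Psi$ \emph{admissible} if the series (\ref{model}) converges almost surely after suitable constants are subtracted from its terms; $X_t$ then denotes that sum. Call $\Psi$ \emph{minimum phase} if it is an outer function in the Hardy space $H^2$. We say that $X$ has an \emph{AR approximation} if there are real polynomials $A_n$ with $A_n(0)=1$, and constants $c_n$, such that $A_n(B)X_0-c_n\to Z_0$ in probability.

\begin{theorem}\label{T3}
For any law of $Z$, the following are equivalent.
\begin{enumerate}
\item $EZ^2<\infty$.
\item For every admissible minimum phase $\Psi$, the process $X$ has an AR approximation.
\end{enumerate}
\end{theorem}

\begin{remark}
The implication from 1 to 2 is classical. For symmetric stable laws, AR approximation is equivalent to cyclicity of $\Psi$ for the shift on $\ell^\alpha$; see \cite{CMR} for that subject. Obstructing cyclicity by a measure carried by a zero set is an old idea (\cite{Salem}; see also \cite{LO}), and our proof uses it. The new point is a construction for every law with infinite variance, however slowly or irregularly the truncated variance diverges.
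\end{remark}

\section{Discussion}

We first describe the mechanism informally. Apply the inverse filter to $p$ observations, with the missing past set to zero. The residuals are the innovations plus a smooth trend of size $p^{1/\alpha-1}$, caused by large unobserved innovations. An average of $p$ innovations has the same size, so a linear filter cannot separate trend from noise. An average of likelihood scores has size only $p^{-1/2}$. Likelihood methods therefore see the trend with signal-to-noise ratio $p^\beta$.

The trend is analytic. Resolving it to this accuracy takes a polynomial of degree proportional to $\beta\log p$, and the variance of a polynomial fit at an endpoint grows as the square of the degree. This explains the factor $\beta^2\log^2p$. Changing $d$ alters the signal-to-noise ratio only by a constant factor, which the logarithm makes negligible.

The practical difference can be large. Under long memory, an excess loss $\epsilon$ requires a window of order $\epsilon^{-1}\log^2(1/\epsilon)$ for the optimal forecast. An autoregression needs order $\epsilon^{-1/(\alpha-1)}$, which is $\epsilon^{-4}$ when $\alpha=5/4$. Part 3 of Theorem \ref{T2} supports the case for sparsity made in \cite{SangSun}: only about $\epsilon^{-1/(\alpha-1+\alpha d)}$ lags are needed. By part 1, however, selection cannot shorten the window.

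The scope of these statements should be noted. The density $g$ is treated as known. Theorem \ref{T2} covers coefficients that are nonrandom or, by conditioning, estimated from an independent sample. Coefficients depending freely on the forecast window could imitate any nonlinear rule. Finally, Theorem \ref{T1} is for a fixed model, and no uniformity is claimed as $d$ approaches an integer.

\section{Conclusion}

With infinite variance, the finite prediction error of an ARFIMA process follows a universal law determined by the tail index. Long autoregressions miss this law by a power of the order, and for general minimum phase processes they need not converge at all. In the ARFIMA case the loss is recovered by estimating the effect of the unobserved past, using only $O(\log p)$ additional parameters.

\section{Proofs}

Write $\rho=-g'/g$, $J=E\rho(Z)^2$, $g_v=g(\cdot-v)$ and $L=\log n$. We use an exponent $\gamma<\alpha$ so close to $\alpha$ that $\gamma(1-d)>1$, with $\gamma>1$ if $\alpha>1$. Then
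\begin{equation}\label{mom}
E\Big|\sum_je_jZ_j\Big|^\gamma\le C\|e\|_\gamma^\gamma .
\end{equation}
For $\gamma\le1$ this is subadditivity. Otherwise it follows from the inequality $E|\sum\xi_j|^\gamma\le2\sum E|\xi_j|^\gamma$, valid for independent centered variables and $1\le\gamma\le2$ \cite{vBE}.

\subsection{Reduction to a trend in noise}

Let $\pi_j$ and $u_j$ be the coefficients of $(1-z)^d$ and $(1-z)^{-d}$, and put $U_t=\sum_ju_jZ_{t-j}$. Let $a_t=\sum_{j\le t}\pi_j=\prod_{i=1}^t(1-d/i)>0$. Then $a_t\sim t^{-d}/\Gamma(1-d)$. Since $d$ is not an integer, $|u_k|\asymp k^{d-1}$. For $t\ge0$,
\begin{equation}\label{H}
\sum_{j=0}^t\pi_jU_{t-j}=Z_t+\sum_{k\ge1}H_{t,k}Z_{-k},\qquad
H_{t,k}=\sum_{j=0}^t\pi_ju_{t+k-j}=\frac{a_tu_k}{1+t/k}.
\end{equation}
The last identity follows by induction on $t$ with $t+k$ fixed, using $ku_k=(k-1+d)u_{k-1}$ and $\pi_{t+1}=-da_t/(t+1)$.

By a \emph{reduced problem} we mean the prediction of $Y_n$ from $\mathbf Y=(Y_0,\dots,Y_{n-1})$, where
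\begin{equation}\label{red}
Y_t=Z_t+V_t,\qquad V_t=\sum_{k\ge1}\tilde H_{t,k}Z_{-k},\qquad
|\tilde H_{t,k}-H_{t,k}|\le Ce^{-c\sqrt n}k^{d-1}
\end{equation}
for $0\le t\le n$, with nonrandom $\tilde H$. The excess loss of a forecast $q$ is $E\,\KL(g_{V_n}\|q(\cdot\mid\mathbf Y))$. We call $(Z_{-k})_{k\ge1}$ the \emph{past}.

Let $m=\lfloor\sqrt p\rfloor$. The coefficients $\eta_j$ and $\tilde\eta_j$ of $\eta$ and $1/\eta$ decay exponentially. We define $Y_t=\sum_{j\le t}\pi_j\hat U_{t-j}$ in two ways.

(i) Let $n=p-m$ and $\hat U_t=\sum_{j=0}^{t+m}\tilde\eta_jX_{t-j}$. Then $\hat U_t-U_t=-\sum_{i>m}\tilde\eta_{t+i}X_{-i}$. Both $\mathbf Y$ and $Y_n-X_n$ are linear functions of the $p$ observations preceding $X_n$.

(ii) Let $n=p+m$. Put $\hat U_t=U_t$ for $0\le t<m$, and solve $\sum_{j=0}^t\eta_j\hat U_{t-j}=X_t$ recursively for $t\ge m$. Then $\hat U_t-U_t=\sum_{l=m}^t\tilde\eta_{t-l}\sum_{i\ge1}\eta_{l+i}U_{-i}$. Now $X_n-Y_n$ and the $p$ observations preceding $X_n$ are linear functions of $\mathbf Y$.

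In both cases $\hat U_t-U_t$ involves only the past. Its coefficient of $Z_{-k}$ is $O(e^{-cm}k^{d-1})$, because $|\psi_j|+|u_j|\le C(1+j)^{d-1}$ and $k\le(1+i)(1+k-i)$ for $0\le i\le k$. The $\pi_j$ are polynomially bounded, so (\ref{red}) holds.

Thus $\Delta_p$ lies between the optimal losses of two reduced problems with $n\sim p$. The same holds for $\Delta_p^{AR}$ and linear forecasts. It is enough to prove the bounds on these two quantities for an arbitrary reduced problem.

\subsection{Proof of Theorem \ref{T1}: upper bound}

Fix $b>\beta$ and $\varepsilon\in(0,1)$, and choose $\gamma$ with $1/\gamma-1/2<b$. Take $T$, $\vartheta$ and $\mathcal S_m$ from Lemma \ref{L2}. We use a one-step correction with sample splitting, as in \cite{Schick}.

\emph{Step 1: a preliminary estimate.}
Let $m'=\lceil C_1L\rceil$. With the vectors $f^{(k)}\in\mathcal S_{m'}$ of Lemma \ref{L2}(b), form $\sum_kf^{(k)}Z_{-k}\in\mathcal S_{m'}$. The sums $\sum_k|H_{t,k}|^\gamma$ are bounded by a power of $n$. Take $C_1$ and $C_2$ large. By (\ref{mom}) and a union bound, except with probability $O(n^{-2})$, this vector is bounded by $n^{C_2}$ and is within $1/n$ of $V_t$ for every $t\in T\cup\{n\}$.

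Let $\mathcal N$ be a $1/n$-net, in the maximum norm, of the ball of radius $n^{C_2}$ in $\mathcal S_{m'}$. We can arrange $\log|\mathcal N|=O(L^2)$. Condition on a past outside the exceptional event. Then some $f^*\in\mathcal N$ satisfies $\|f^*-V\|_\infty\le2/n$.

Let $T'$ consist of the even, or of the odd, members of $T$. Let $\hat f$ maximize $\prod_{T'}g(Y_t-f_t)$ over $\mathcal N$. Since $\log g$ is Lipschitz, $\prod_{T'}g(Y_t-f_t^*)\ge c\prod_{T'}g(Z_t)$. Markov's inequality for the square root of the likelihood ratio and Lemma \ref{L1}(c) give, for each $f\in\mathcal N$,
$$P(\hat f=f\mid\text{past})\le C\exp\Big\{-c\sum_{T'}\min\big(1,(f_t-V_t)^2\big)\Big\}.$$
Hence $\sum_{T'}\min(1,(\hat f_t-f^*_t)^2)\le CL^2$ except with probability $O(n^{-2})$. By Lemma \ref{L2}(a), there is an event $G$ with $P(G^c)=O(n^{-2})$ on which the estimates from both halves satisfy
\begin{equation}\label{pilot}
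\max_{t\in T\cup\{n\}}|\hat f_t-V_t|\le\delta:=C_3L^2/\sqrt n .
\end{equation}

\emph{Step 2: the forecast.}
Let $m=\lceil bL/\vartheta\rceil$, and take the weights $w_t$ of Lemma \ref{L2}(c). They satisfy
\begin{equation}\label{w}
\|w\|_2^2\le(1+o(1))\frac{b^2L^2}{(1-\varepsilon)^2\pi^2n},\qquad\|w\|_1\le\sqrt n\|w\|_2\le CL .
\end{equation}
For $t\in T$, let $\hat f_t$ now denote the estimate from the half not containing $t$. For $t=n$ use either half. Put
$$Y_t^*=\hat f_t+\rho(Y_t-\hat f_t)/J .$$
Let $\hat V$ be the point of $[\hat f_n-\delta,\hat f_n+\delta]$ nearest to $\sum_Tw_tY_t^*$. The forecast is $g_{\hat V}$.

\emph{Step 3: the bias.}
Let $r_k=H_{n,k}-\sum_Tw_tH_{t,k}$. Lemma \ref{L2}(b),(c) give $|r_k|\le CLn^{-b}|H_{n,k}|$. For $k\le y_0n$, with $y_0>0$ small enough, $n^{-b}$ can be replaced by any prescribed negative power of $n$. Also $\sum_{k>y_0n}|H_{n,k}|^\gamma\le Cn^{1-\gamma}$. Therefore, for some $\kappa>0$,
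$$\|r\|_\gamma^\gamma\le CL^\gamma n^{1-\gamma-b\gamma}\le Cn^{-\gamma/2-\kappa}.$$
By (\ref{mom}) and (\ref{red}), the bias $S=\sum_Tw_tV_t-V_n$ satisfies $P(|S|>n^{-1/2})\le Cn^{-\kappa}$. Thus
\begin{equation}\label{bias}
E\min(4\delta^2,S^2)=O(1/n).
\end{equation}

\emph{Step 4: the loss.}
Let $e_t$ be $V_t-\hat f_t$ truncated to $[-\delta,\delta]$, and put $R_t=\{\rho(Z_t+e_t)-\rho(Z_t)\}/J-e_t$. On $G$ we have $Y_t^*=V_t+\rho(Z_t)/J+R_t$.

Given the past and one half of the sample, the $R_t$ in the other half are independent. They are $O(\delta)$ because $\rho$ is Lipschitz. Their means are $O(\delta^2)$, because Lemma \ref{L1}(a) gives $E\rho(Z+v)=Jv+O(v^2)$. Treating the halves separately,
$$E\Big(\sum_Tw_tR_t\Big)^2\le C\delta^2\|w\|_2^2+C\delta^4\|w\|_1^2=o(1/n).$$
On $G$ the interval defining $\hat V$ contains $V_n$, by (\ref{pilot}). Hence $|\hat V-V_n|\le2\delta$ and
$$|\hat V-V_n|\le\min(2\delta,|S|)+\Big|\sum_Tw_t\rho(Z_t)/J\Big|+\Big|\sum_Tw_tR_t\Big|.$$
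The middle term has second moment $\|w\|_2^2/J$. By (\ref{w}), (\ref{bias}) and Lemma \ref{L1}(a),
$$E\big[\KL(g_{V_n}\|g_{\hat V})\mathbf 1_G\big]\le\tfrac12\|w\|_2^2+o(L^2/n).$$
Both $|\hat V|$ and $E|V_n|^\gamma$ are bounded by powers of $n$. So Lemma \ref{L1}(b) gives $E\,\KL(g_{V_n}\|g_{\hat V})^2=O(L^2)$. By the Cauchy--Schwarz inequality, $G^c$ contributes $O(L/n)$. Now use (\ref{w}), and let $b\downarrow\beta$ and $\varepsilon\downarrow0$.

\subsection{Proof of Theorem \ref{T1}: lower bound}

We move a few large past innovations so that $V_n$ changes while the law of $\mathbf Y$ changes as little as possible. Fix $0<b<\beta$ and $\varepsilon\in(0,1/2)$ with
\begin{equation}\label{eps}
b+2\varepsilon(1-d)+2\varepsilon/\alpha<\beta .
\end{equation}

\emph{Step 1: the large innovations.}
Let $D=n^{(1-2\varepsilon)/\alpha}$. By Assumptions \ref{A1}, $g$ is a mixture in which the uniform density on $[D,2D]$ has weight $cD^{-\alpha}=cn^{2\varepsilon-1}$. Generate the past from this mixture. Let $\mathcal B$ be the set of $k\le n^{1+2\varepsilon}$ for which $Z_{-k}$ comes from the uniform component.

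Consider the cells and points $x_k$ of Lemma \ref{L3}. On these cells the derivative of $x\mapsto n/\sinh^2x$ has modulus at least $ne^{-2x}=n^{1-o(1)}$. Each cell thus contains at least $n^{1-\varepsilon-o(1)}$ points $x_k$, all with $k\le n^{1+2\varepsilon}$. There are $n^{\varepsilon+o(1)}$ cells, and $\mathcal B$ misses a given one with probability at most $\exp(-n^{\varepsilon-o(1)})$. So $\mathcal B$ is dense, in the sense of Lemma \ref{L3}, with probability tending to one.

For a dense $\mathcal B$, take $\xi$ from that lemma and put $f_t=\sum_k\tilde H_{t,k}\xi_k$. By (\ref{red}), after multiplying $\xi$ by $1+o(1)$,
\begin{equation}\label{dir}
f_n=1,\qquad\sum_{t<n}f_t^2\le(1+o(1))\frac{\pi^2n}{b^2L^2},\qquad\|\xi\|_1\le Cn^{1+b+2\varepsilon(1-d)}.
\end{equation}

\emph{Step 2: a one-parameter problem.}
Fix any forecast, and let $R(z)\ge0$ be its expected excess loss given that the past equals $z$. Put $\delta=L^2/\sqrt n$. Give $\theta\in[-\delta,\delta]$ the prior density $\varpi(\theta)=\delta^{-1}\cos^2(\pi\theta/(2\delta))$, whose Fisher information is $\pi^2/\delta^2$. Under the past $z+\theta\xi$,
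$$Y_t-V_t(z)=Z_t+\theta f_t .$$
The Fisher information of $\mathbf Y$ about $\theta$ is $J\sum_{t<n}f_t^2$. The van Trees inequality \cite{GillLevit} bounds the Bayes mean square error below by the reciprocal of the sum of these two informations.

The Bayes forecast for $Y_n-V_n(z)$ is the posterior mixture of the $g_\theta$. By Lemma \ref{L1}(a), its posterior loss is $\frac J2\mathrm{Var}(\theta\mid\mathbf Y)+O(\delta^3)$. Therefore, uniformly in $z$ and dense $\mathcal B$,
\begin{equation}\label{vt}
\int R(z+\theta\xi)\varpi(\theta)\,d\theta\ge\frac{J/2}{J\sum_{t<n}f_t^2+\pi^2/\delta^2}-C\delta^3\ge(1-o(1))\frac{b^2L^2}{2\pi^2n}.
\end{equation}

\emph{Step 3: averaging over the past.}
Condition on a dense $\mathcal B$ and on $Z_{-k}$ for $k\notin\mathcal B$. The remaining coordinates are uniform on the cube $\mathcal C=[D,2D]^{\mathcal B}$. Let $\mathcal C'=\prod_{k\in\mathcal B}[D+\delta|\xi_k|,\,2D-\delta|\xi_k|]$. Its relative volume is at least $1-2\delta\|\xi\|_1/D$, which tends to one by (\ref{eps}) and (\ref{dir}). For $|\theta|\le\delta$ we have $\mathcal C'+\theta\xi\subset\mathcal C$, and so
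$$\int_{\mathcal C}R(z)\,dz\ge\int_{\mathcal C'}R(z+\theta\xi)\,dz .$$
Average over $\theta$, apply (\ref{vt}), and remove the conditioning. The excess loss is at least $(1-o(1))b^2L^2/(2\pi^2n)$. Letting $b\uparrow\beta$ completes the proof.

\subsection{Proof of Corollary \ref{C1}}

By the chain rule, for any density $q_N$ the expectation equals $\sum_{p<N}\Delta_p+\KL(p_{\boldsymbol\theta}\|q_N)$. Each $\Delta_p$ is finite, by Lemma \ref{L1}(b) and (\ref{mom}). By Theorem \ref{T1}, the sum is asymptotic to $\beta^2\log^3N/(6\pi^2)$. For our mixture, the second term is at most $O(\log^2N)+\KL(p_{\boldsymbol\theta}\|p_{\boldsymbol\theta'})$, where $\boldsymbol\theta'$ is a nearest point of the net.

The law of $(Z_t)_{t\le0}$ does not depend on the parameter. Given these variables, the density under $\boldsymbol\theta'$, evaluated at data generated under $\boldsymbol\theta$, is $\prod_tg(Z_t+S_t)$. Here $(S_t)$ is obtained by applying the filter $1/\Psi_{\boldsymbol\theta'}$, started at time $1$, to $(\Psi_{\boldsymbol\theta}-\Psi_{\boldsymbol\theta'})(B)Z_t$. In particular $S_t$ is independent of $Z_t$.

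Choose $d'>d$ with $\gamma(1-d')>1$. Near $\boldsymbol\theta$, the parameter derivatives of $\psi_j$ are $O(j^{d'-1})$, and the inverse filter has polynomially bounded coefficients. By convexity of $\KL$, Lemma \ref{L1}(b) and (\ref{mom}),
$$\KL(p_{\boldsymbol\theta}\|p_{\boldsymbol\theta'})\le C\sum_{t\le N}E|S_t|^\gamma\le N^C|\boldsymbol\theta-\boldsymbol\theta'|^\gamma\to0 .$$

\subsection{Proof of Theorem \ref{T2}}

In a reduced problem, the error of a linear forecast is
$$Y_n-\sum_{t<n}w_tY_t=Z_n-\sum_{t<n}w_tZ_t+\sum_{k\ge1}r_kZ_{-k},\qquad r_k=\tilde H_{n,k}-\sum_{t<n}w_t\tilde H_{t,k}.$$
By Lemma \ref{L4}, it suffices to estimate $\|w\|_\alpha^\alpha+\|r\|_\alpha^\alpha$. For $n\le k\le2n$, (\ref{H}) and (\ref{red}) give $|\tilde H_{n,k}|\ge c/n$ and $|\tilde H_{t,k}|\le Cn^{d-1}(1+t)^{-d}$.

Suppose $\alpha>1$. Since $d\alpha/(\alpha-1)<1$, H\"older's inequality gives $|r_k|\ge c/n-Cn^{-1/\alpha}\|w\|_\alpha$ for these $k$. So either $\|w\|_\alpha^\alpha$ or $\|r\|_\alpha^\alpha$ is at least $cn^{1-\alpha}$. Suppose $\alpha\le1$. Then $d<0$ and $\|w\|_1\le\|w\|_\alpha$, so $|r_k|\ge(c-C\|w\|_\alpha)/n$. One of the two quantities is then at least a positive constant. This proves part 1.

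For part 2, take $w=0$. Since $-1/\alpha<d<1-1/\alpha$,
$$\|r\|_\alpha^\alpha\le Cn^{-d\alpha}\sum_kk^{d\alpha}(n+k)^{-\alpha}\le Cn^{1-\alpha}.$$

For part 3, let $\Pi=1/\Psi$. Its coefficients satisfy $\Pi_j\sim j^{-1-d}/(\eta(1)\Gamma(-d))$. If $A(0)=1$, then $A(B)X_t-Z_t$ has coefficient sequence $e=(A-\Pi)\Psi$. If $A$ uses at most $s$ lags, at least $s$ of its coefficients with index in $(s,3s]$ vanish. By Young's inequality,
$$cs^{1-\alpha(1+d)}\le\|A-\Pi\|_\alpha^\alpha\le\|\Pi\|_1^\alpha\|e\|_\alpha^\alpha .$$

For the reverse bound we use Maurey's sampling argument \cite{Pisier}. Let $\sigma=\sum_{j>s}|\Pi_j|\le Cs^{-d}$. Draw $j_1,\dots,j_s>s$ independently with probabilities $|\Pi_j|/\sigma$, and set
$$A(z)=\sum_{j\le s}\Pi_jz^j+\frac\sigma s\sum_{i=1}^s\mathrm{sgn}(\Pi_{j_i})z^{j_i}.$$
Then $e$ is a sum of $s$ independent centered sequences. Applying \cite{vBE} to each coordinate gives $E\|e\|_\alpha^\alpha\le Cs(\sigma/s)^\alpha\|\Psi\|_\alpha^\alpha\le Cs^{1-\alpha(1+d)}$. Some realization satisfies this bound, and it uses at most $2s$ lags. Lemma \ref{L4} finishes the proof.

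\subsection{Proof of Theorem \ref{T3}}

The auxiliary notation in this subsection is independent of that above. If $\Psi$ is outer, Beurling's theorem gives polynomials $A_n$ with $A_n\Psi\to1$ in $H^2$. They may be taken real and normalized by $A_n(0)=1$. This proves that 1 implies 2.

Suppose $EZ^2=\infty$. Let $\tilde Z=Z-Z'$, with $Z'$ an independent copy of $Z$, and put
$$M(x)=E\min(1,x^2\tilde Z^2),\qquad N(e)=\Big\{\sum_jM(e_j)\Big\}^{1/2}.$$
On $(0,\infty)$, $M$ is continuous and nondecreasing, while $M(x)/x^2$ is nonincreasing and tends to infinity at zero. By Minkowski's inequality, $N$ is subadditive. Also $N(xe)\le\max(1,|x|)N(e)$.

If $N(\Psi)<\infty$, the symmetrized series converges by the three series theorem, so $\Psi$ is admissible by Fubini's theorem. If $X$ has an AR approximation and $e^{(n)}=A_n\Psi-1$, then $\sum_je_j^{(n)}\tilde Z_j\to0$ in probability. The characteristic function of $\tilde Z$ is nonnegative, so $\sum_jE(1-\cos(ue_j^{(n)}\tilde Z))\to0$ uniformly in $u\in[0,1]$. Integration in $u$ gives $N(e^{(n)})\to0$. It therefore suffices to find an outer $\Psi$ with real coefficients such that
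\begin{equation}\label{goal}
\Psi(0)=1,\qquad N(\Psi)<\infty,\qquad\inf_{A(0)=1}N(A\Psi-1)>0 .
\end{equation}

If $M(x)\ge cx$ on $(0,1]$, take $\Psi=1-z$. The coefficients of $A\Psi-1$ sum to $-1$, and (\ref{goal}) follows.

Otherwise, minimize $M(x)/x$ over $[x_0,1]$ and let $x_0\downarrow0$. This gives a sequence of \emph{scales} $a\to0$ with $\lambda:=M(a)/a\to0$, $\lambda/a\to\infty$, and $M(x)\ge\lambda x$ on $[a,1]$. By monotonicity, $M(x)\ge\lambda x^2/a$ on $[0,a]$, and $M(x)\le\lambda a+\lambda x^2/a$ everywhere. Consequently
\begin{align}
N(u)^2&\le\lambda\big(a\,\#\{j:u_j\ne0\}+\|u\|_2^2/a\big),\label{primal}\\
\Big|\sum_je_jb_j\Big|&\le\|b\|_\infty N(e)^2/\lambda+\|b\|_2(a/\lambda)^{1/2}N(e)\quad\text{if }\|e\|_\infty\le1.\label{dual}
\end{align}

\emph{Step 1: an inductive construction.}
Integrals and measures $|\cdot|$ on the unit circle are normalized. Let $\kappa=1/20$ and $\varepsilon_k=(1-\kappa^2)^{k/6}$. We construct real polynomials $\Psi_k$ with $\Psi_k(0)=1$, finite unions of arcs $E_k$ symmetric under conjugation, and functions $\mu_k=h_k\mathbf 1_{E_k}$ with $h_k>0$ constant, such that
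\begin{equation}\label{ind}
\tfrac12<\int\mu_k<2,\qquad|\Psi_k|\le\varepsilon_k^3\ \text{ on }E_k .
\end{equation}
Start with $\Psi_0=1$ and $\mu_0=1$. At stage $k$, write $\varepsilon,h,E$ for $\varepsilon_k,h_k,E_k$. Choose a scale $a$ and put
$$Q=\lceil h/(\varepsilon\lambda)\rceil,\qquad R=\lceil\varepsilon^4\lambda/(ah)\rceil .$$
Both tend to infinity as $a\to0$. Take $a$ so small that $Q>\deg\Psi_k+1$, $R\ge2^{k+5}$, and the statements below requiring large $Q$ hold.

Cut the upper half of $E$ into arcs of angular length between $\pi/Q$ and $2\pi/Q$. Joining each arc to its reflection gives sets $I_1,\dots,I_m$ with $1/Q\le|I_i|\le2/Q$ and $m\le2Q/h$. Let $K_Q(\theta)=\sum_{|l|<Q}(1-|l|/Q)e^{il\theta}$ be the Fej\'er kernel. It is nonnegative, and is at least $4Q/\pi^2$ for $|\theta|\le\pi/Q$. Thus the functions $\chi_i=\mathbf 1_{I_i}*K_Q$ satisfy $\chi_i\ge0$, $\sum_i\chi_i\le1$, and $\chi_i\ge2/\pi^2$ on $I_i$.

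For large integers $n_i>Q$, to be chosen below, define
$$F(z)=\frac2R\sum_{l=1}^{R-1}\Big(1-\frac lR\Big)z^l,\qquad P_k(z)=\sum_i\chi_i(z)F(z^{n_i}),\qquad\Psi_{k+1}=\Psi_k(1-\kappa P_k).$$
Then $P_k$ is a real polynomial with $P_k(0)=0$ and $|P_k|\le1$ on the circle. Put $h_{k+1}=hR$ and, discarding isolated points,
$$E_{k+1}=\bigcup_i\{z\in I_i:|\arg z^{n_i}|\le\pi/R\}.$$
Since $\mathrm{Re}\,F=(K_R-1)/R$, we have $\mathrm{Re}\,P_k\ge8/\pi^4-1/R\ge\kappa$ on $E_{k+1}$. There $|1-\kappa P_k|^2\le1-\kappa^2$, which gives the second part of (\ref{ind}).

We repeatedly use the fact that $\int f_1(z)f_2(z^n)\to\int f_1\int f_2$ for bounded $f_1,f_2$. It gives the first part of (\ref{ind}) when the $n_i$ are large.

\emph{Step 2: the increments are small.}
Let $u=\Psi_{k+1}-\Psi_k$. It has at most $3mRQ\le48\varepsilon^2/(\lambda a)$ nonzero coefficients. Next, $|P_k|^2\le\sum_i\chi_i|F(z^{n_i})|^2$ and $\|F\|_2^2\le4/R$. For large $Q$, (\ref{ind}) gives $\int|\Psi_k|^2(\mathbf 1_E*K_Q)\le4\varepsilon^6/h$. Hence, for large $n_i$,
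$$\|P_k\|_2^2\le5/R,\qquad\|u\|_2^2\le17\varepsilon^6/(Rh)\le17\varepsilon^2a/\lambda .$$
By (\ref{primal}),
\begin{equation}\label{inc1}
N(\Psi_{k+1}-\Psi_k)\le9\varepsilon_k .
\end{equation}

Let $b=\mu_{k+1}-\mu_k$ and $b_i=b\mathbf 1_{I_i}$. As $n_i\to\infty$, each Fourier coefficient $\hat b_i(j)$ tends to zero, and $\int|b_i|\to2h|I_i|(1-1/R)<4h/Q$. For fixed $n_i$, the set $\{j:|\hat b_i(j)|>h/(mQ)\}$ is finite. Choose $n_1,n_2,\dots$ successively so large that these sets are disjoint. Then
$$\|\hat b\|_\infty\le5h/Q\le5\varepsilon\lambda,\qquad\|\hat b\|_2^2\le\int(\mu_{k+1}^2+\mu_k^2)\le4hR\le8\varepsilon^4\lambda/a .$$
Let $e$ be a real polynomial with $N(e)^2<M(1)$. Then $\|e\|_\infty\le1$ and $N(e)\le1$, so (\ref{dual}) gives
\begin{equation}\label{inc2}
\Big|\int e\,(\mu_{k+1}-\mu_k)\Big|\le8\varepsilon_kN(e).
\end{equation}

\emph{Step 3: the limit.}
Since $\sum_k\|P_k\|_2<\infty$, the series $G=\sum_k\log(1-\kappa P_k)$ converges in $H^2$. So $\Psi_k\to\Psi:=e^G$ locally uniformly in the disc, and hence coefficientwise. By (\ref{inc1}) and Fatou's lemma, $N(\Psi-\Psi_k)\to0$ and $N(\Psi)<\infty$. As $M(x)\ge M(1)\min(1,x^2)$, we have $\Psi\in H^2$. It is outer, being the exponential of an $H^2$ function.

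Let $A(0)=1$, $e=A\Psi-1$ and $e^{(k)}=A\Psi_k-1$. Then $N(e^{(k)})\to N(e)$ and $\int e^{(k)}\mu_0=0$. If $N(e)^2<M(1)$, then for large $k$, (\ref{ind}) and (\ref{inc2}) give
$$\tfrac12-2\varepsilon_k^3\max_{|z|=1}|A(z)|\le\Big|\int e^{(k)}\mu_k\Big|\le8N(e^{(k)})\sum_{l\ge0}\varepsilon_l .$$
In every case, therefore, $N(e)\ge\min\{M(1)^{1/2},(16\sum_l\varepsilon_l)^{-1}\}$. This proves (\ref{goal}).

\section{Appendix}

\begin{lemma}\label{L1}
Under Assumptions \ref{A1}:
\begin{enumerate}
\item[(a)] $g_v/g=1+v\rho+O(v^2)$ uniformly on the line, for $|v|\le1$. If $|v|\le\delta$ and $q=\int g_\theta\,\nu(d\theta)$, where $\nu$ is a probability measure on $[-\delta,\delta]$ with mean $\bar\theta$, then $\KL(g_v\|q)=\frac J2(v-\bar\theta)^2+O(\delta^3)$ as $\delta\to0$.
\item[(b)] $\KL(g\|g_v)\le C\log(1+v^2)$ for all $v$.
\item[(c)] $\int(\sqrt g-\sqrt{g_v})^2\ge c\min(1,v^2)$ for all $v$.
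\end{enumerate}
\end{lemma}

\begin{proof}
The first expansion is Taylor's formula for $\log g$. It gives $q/g=1+O(\delta)$ and $g_v/q=1+(v-\bar\theta)\rho+O(\delta^2)$. Integrate $x\log x-x+1=\frac12(x-1)^2+O(|x-1|^3)$, at $x=g_v/q$, against $q$. This proves (a), which also gives (b) and (c) for small $v$. For the other $v$, (b) follows from $g/g_v\le C(1+|v|)^{1+\alpha}$. The integral in (c) is continuous, positive for $v\ne0$, and tends to $2$ at infinity.
\end{proof}

\medskip
Polynomial fits of logarithmic degree are a familiar way to extrapolate analytic functions; see \cite{DT}. In the next lemma, the change of variable $t/n=\sech^2\sqrt v$ produces the sharp constant.

\begin{lemma}\label{L2}
Fix $\varepsilon\in(0,1)$. There is $\vartheta>0$ and, for large $n$, a set $T\subset\{0,\dots,n-1\}$ and linear spaces $\mathcal S_m\subset\mathbb R^{T\cup\{n\}}$ of dimension at most $m$, with the following properties when $m\asymp L$.
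\begin{enumerate}
\item[(a)] If $T'$ consists of the even, or of the odd, members of $T$, then for $f\in\mathcal S_m$,
$$\sum_{T'}\min(1,f_t^2)\ge cnm^{-2}\min(1,\|f\|_\infty^2).$$
\item[(b)] For each $k\ge1$ there is $f^{(k)}\in\mathcal S_m$ with $\max_t|H_{t,k}-f^{(k)}_t|\le Ce^{-\vartheta m}|H_{n,k}|$. For any $A>0$ there is $y_0>0$ such that $\vartheta$ may be replaced by $A$ for $k\le y_0n$.
\item[(c)] There are weights with $\sum_Tw_tf_t=f_n$ for all $f\in\mathcal S_m$, and
$$\|w\|_2^2\le(1+o(1))\frac{(\vartheta m)^2}{(1-\varepsilon)^2\pi^2n}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\vartheta=(1-\varepsilon)\pi/\sqrt\ell$, with $\ell$ so large that $\sqrt\ell\sinh(\vartheta/2)<\pi/2$. Define $v_t\ge0$ by $t/n=\sech^2\sqrt{v_t}$. Let $T=\{0<t<n:v_t\le\ell\}$, $\omega_t=a_t/a_n$, and
$$\mathcal S_m=\{(\omega_tQ(v_t))_{t\in T\cup\{n\}}:Q\text{ a real polynomial of degree}<m\}.$$
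Here $v_n=0$. On $T$ we have $\omega_t\asymp1$ and $n(v_t-v_{t+1})\asymp1$. Both quantities tend to $1$ as $n\to\infty$ and $v_t\to0$.

(a) Let $\|Q\|$ be the maximum of $|Q|$ on $[0,\ell]$. Markov's polynomial inequality states that $\|Q'\|\le2m^2\|Q\|/\ell$ \cite{DL}. Hence $|Q|\ge\|Q\|/2$ on an interval of length $\ell/(4m^2)$. This interval contains at least $cn/m^2$ points $v_t$ with $t\in T'$. This proves (a), and also
\begin{equation}\label{nik}
\|Q\|^2\le Cm^2n^{-1}\sum_T\omega_t^2Q(v_t)^2 .
\end{equation}

(b) With $y=k/n$, (\ref{H}) reads
$$H_{t,k}=\omega_tH_{n,k}G_y(v_t),\qquad G_y(v)=\frac{(1+y)\cosh^2\sqrt v}{1+y\cosh^2\sqrt v}.$$
The function $\cosh^2\sqrt v$ is entire. It avoids $(-\infty,0]$ when $|\mathrm{Im}\sqrt v|<\pi/2$, because then $\mathrm{Re}\cosh\sqrt v>0$. The set $\mathcal E_\vartheta=\{\ell\sin^2z:|\mathrm{Im}\,z|\le\vartheta/2\}$ is the filled Bernstein ellipse of $[0,\ell]$ with parameter $e^\vartheta$. On it, $|\mathrm{Im}\sqrt v|\le\sqrt\ell\sinh(\vartheta/2)<\pi/2$. So the $G_y$, $y>0$, are analytic and uniformly bounded on $\mathcal E_\vartheta$.

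By Bernstein's theorem \cite{DL}, a function analytic and bounded by $1$ on $\mathcal E_\vartheta$ is within $C_\vartheta e^{-\vartheta m}$ of a polynomial of degree less than $m$ on $[0,\ell]$. This proves the first assertion. For all sufficiently small $y$, the same argument applies on $\mathcal E_A$.

(c) Let $P_j$ be the Legendre polynomials, evaluated at $1-2v/\ell$. The Christoffel--Darboux formula gives
$$K(v):=\frac1\ell\sum_{j<m}(2j+1)P_j=\frac{m(P_{m-1}-P_m)}{2v}.$$
By orthogonality, $\int_0^\ell KQ=Q(0)$ for $\deg Q<m$, $\int_0^\ell K^2=m^2/\ell$, and $\int_0^\ell v^2K^2=O(m)$. Thus the probability density $\ell K^2/m^2$ concentrates at zero.

Partition $[0,\ell]$ into the intervals $I_t=[v_{t+1},v_t]$, $t\in T$, extending the rightmost one to $\ell$. Then
$$Q(0)=\sum_TQ(v_t)\int_{I_t}K+O(m^3\|Q\|/n).$$
The concentration of $K^2$ gives
$$\sum_T\omega_t^{-2}\Big(\int_{I_t}K\Big)^2\le\sum_T\omega_t^{-2}|I_t|\int_{I_t}K^2=(1+o(1))\frac{m^2}{\ell n}.$$
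By the Cauchy--Schwarz inequality and (\ref{nik}), $f_n^2\le(1+o(1))m^2(\ell n)^{-1}\sum_Tf_t^2$ uniformly on $\mathcal S_m$. The Riesz representation of $(f_t)_{t\in T}\mapsto f_n$ supplies $w$.
\end{proof}

\begin{lemma}\label{L3}
Fix $b,\varepsilon>0$, and put $h=n^{-\varepsilon}$ and $x_k=\arsinh\sqrt{n/k}$. Call a set $\mathcal B$ of positive integers not exceeding $n^{1+2\varepsilon}$ dense if each cell $[ih,(i+1)h)$, $1\le i\le2L^{2/3}/h$, contains some $x_k$ with $k\in\mathcal B$. For a dense $\mathcal B$ there is a vector $\xi$ supported on $\mathcal B$ such that $f_t=\sum_kH_{t,k}\xi_k$ satisfies, uniformly in $\mathcal B$,
$$f_n=1+o(1),\qquad\sum_{t=0}^{n-1}f_t^2\le(1+o(1))\frac{\pi^2n}{b^2L^2},\qquad\|\xi\|_1\le Cn^{1+b+2\varepsilon(1-d)} .$$
\end{lemma}

\begin{proof}
Let $W=bL/\pi$. With $J_1$ the Bessel function, put
$$j(u)=\frac{J_1(2u)}u=\frac2\pi\int_{-1}^1\sqrt{1-r^2}\cos(2ur)\,dr .$$
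This function is even and entire, with $j(0)=1$ and $|j(u)|\le e^{2|\mathrm{Im}\,u|}$. The identity $\int_0^\infty J_1(x)^2x^{-1}dx=1/2$ gives $\int_0^\infty2uj(u)^2du=1$. Put $F(s)=e^{-s^2}j(Ws)$. Define $\varphi(\tau)=F(s)\cosh^2s$ for $\tau=\sech^2s$, and $\varphi(0)=0$.

For $s>0$, integrate $F(\sigma)\sinh2\sigma/(\cosh^2\sigma-\cosh^2s)$ around the strip $|\mathrm{Im}\,\sigma|<\pi/2$. The only poles are $\pm s$, each with residue $F(s)$. On the lines $\sigma=x\pm i\pi/2$, the factor multiplying $F$ equals $\sinh2x/(\sinh^2x+\cosh^2s)$. It follows that
$$\varphi(\tau)=\int_0^\infty\frac{\nu(x)\,dx}{1+\tau\sinh^2x},\qquad\nu(x)=-\frac{\sinh2x}{\pi}\,\mathrm{Im}\,F\Big(x+\frac{i\pi}2\Big).$$
By continuity this holds for all $\tau\in[0,1]$. We have $|\nu(x)|\le Cn^be^{2x-x^2}$, so the range $x>L^{2/3}$ contributes $O(n^{-2})$.

For $|\mathrm{Im}\,x|\le\pi/4$ we have $\mathrm{Re}(1+\tau\sinh^2x)\ge1/2$. Hence each $x$-derivative of the kernel is bounded on the real line, uniformly in $\tau$. Fix an integer $q>(b+2)/\varepsilon$. For $x\in[ih,(i+1)h)$ with $0\le x\le L^{2/3}$, interpolate the kernel at $q$ points $x_k$, $k\in\mathcal B$, one from each of the cells $i+2,i+4,\dots,i+2q$. These points are $h$-separated and within $(2q+1)h$ of $x$. So the Lagrange coefficients are bounded and the error is $O(h^q)$.

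Integrating against $\nu$, we obtain numbers $\zeta_k$, $k\in\mathcal B$, with $\|\zeta\|_1\le Cn^b$ and
$$\sum_k\frac{\zeta_k}{1+\tau n/k}=\varphi(\tau)+O(n^{-2}),\qquad0\le\tau\le1 .$$
Set $\xi_k=\zeta_k/(a_nu_k)$. Since $|a_nu_k|^{-1}\le Cn^dk^{1-d}$, the bound on $\|\xi\|_1$ holds. By (\ref{H}), $f_t=(a_t/a_n)\{\varphi(t/n)+O(n^{-2})\}$. In particular $f_n=1+o(1)$.

Since $d<1$, we have $a_t/a_n\le n/t$ for $t\ge1$, and $a_0/a_n\le Cn$. The error terms therefore have Euclidean norm $o(1)$. The function $(\varphi(\tau)/\tau)^2$ has derivative $O(W^2)$ on $[0,1]$, because $|F'(s)|\le CW^2se^{-s^2}$ for $s\ge0$. Thus
$$\sum_{t<n}\Big(\frac{a_t}{a_n}\Big)^2\varphi(t/n)^2\le n\int_0^1\frac{\varphi(\tau)^2}{\tau^2}\,d\tau+O(W^2).$$
The integral equals $\int_0^\infty j(Ws)^2\,2e^{-2s^2}\cosh^6s\,\tanh s\,ds$. Substituting $u=Ws$ and using dominated convergence, it is asymptotic to $W^{-2}$.
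\end{proof}

\begin{lemma}\label{L4}
Let $S=\sum_je_jZ_j$ be convergent. Under Assumptions \ref{A1}, every density $q_0$ satisfies $E\,\KL(g_S\|q_0)\ge c\min(1,\|e\|_\alpha^\alpha)$. If $\alpha>1$, then $E\,\KL(g_S\|g)\le C\|e\|_\alpha^\alpha$.
\end{lemma}

\begin{proof}
Let $S'$ be an independent copy of $S$, and let $\chi$ be the characteristic function of $Z$. Relative entropy dominates squared Hellinger distance. The triangle inequality and Lemma \ref{L1}(c) therefore give
$$E\,\KL(g_S\|q_0)\ge cE\min(1,(S-S')^2)\ge cE\{1-\cos(S-S')\}=c\Big\{1-\prod_j|\chi(e_j)|^2\Big\}.$$
Moreover $1-|\chi(x)|^2\ge c\min(1,|x|^\alpha)$. For small $x$ this follows from $P(1\le|x(Z-Z')|\le2)\ge c|x|^\alpha$. For the other $x$ it follows from continuity and the Riemann--Lebesgue lemma. This proves the lower bound.

For the upper bound, fix $x>0$, put $\Lambda=\|e\|_\alpha^\alpha x^{-\alpha}$, and discard the terms with $|e_jZ_j|>x$. Some term is discarded with probability at most $C\Lambda$. The remaining sum has variance at most $C\Lambda x^2$ and, since $EZ=0$, mean of modulus at most $C\Lambda x$. Hence $P(|S|>x)\le\min\{1,C(\Lambda+\Lambda^2)\}\le C\Lambda$. By Lemma \ref{L1}(b),
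$$E\,\KL(g_S\|g)\le C\int_0^\infty\frac{2x}{1+x^2}P(|S|>x)\,dx\le C\|e\|_\alpha^\alpha .$$
This proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Akaike} H. Akaike (1969). Fitting autoregressive models for prediction. \emph{Ann. Inst. Statist. Math.} 21, 243--247.
\bibitem{vBE} B. von Bahr and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.
\bibitem{Beurling} A. Beurling (1949). On two problems concerning linear transformations in Hilbert space. \emph{Acta Math.} 81, 239--255.
\bibitem{ChengHarris} R. Cheng and C. B. Harris (2015). Mixed-norm spaces and prediction of S$\alpha$S moving averages. \emph{J. Time Series Anal.} 36, 853--875.
\bibitem{CMR} R. Cheng, J. Mashreghi and W. T. Ross (2020). \emph{Function Theory and $\ell^p$ Spaces}. American Mathematical Society.
\bibitem{CK} P. Chigansky and M. Kleptsyna (2025). Asymptotic analysis of the finite predictor for fractional Gaussian noise. arXiv:2504.01562.
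\bibitem{ClineBrockwell} D. B. H. Cline and P. J. Brockwell (1985). Linear prediction of ARMA processes with infinite variance. \emph{Stochastic Process. Appl.} 19, 281--296.
\bibitem{DT} L. Demanet and A. Townsend (2019). Stable extrapolation of analytic functions. \emph{Found. Comput. Math.} 19, 297--331.
\bibitem{DL} R. A. DeVore and G. G. Lorentz (1993). \emph{Constructive Approximation}. Springer.
\bibitem{GillLevit} R. D. Gill and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\bibitem{Godet} F. Godet (2007). Linear prediction of long-memory processes: asymptotic results on mean-squared errors. arXiv:0705.1927.
\bibitem{Hosking} J. R. M. Hosking (1981). Fractional differencing. \emph{Biometrika} 68, 165--176.
\bibitem{Inoue} A. Inoue (2002). Asymptotic behavior for partial autocorrelation functions of fractional ARIMA processes. \emph{Ann. Appl. Probab.} 12, 1471--1491.
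\bibitem{Kanter} M. Kanter (1979). Lower bounds for nonlinear prediction error in moving average processes. \emph{Ann. Probab.} 7, 128--138.
\bibitem{Kokoszka} P. S. Kokoszka (1996). Prediction of infinite variance fractional ARIMA. \emph{Probab. Math. Statist.} 16, 65--83.
\bibitem{KT} P. S. Kokoszka and M. S. Taqqu (1995). Fractional ARIMA with stable innovations. \emph{Stochastic Process. Appl.} 60, 19--47.
\bibitem{LO} N. Lev and A. Olevskii (2011). Wiener's `closure of translates' problem and Piatetski-Shapiro's phenomenon. \emph{Ann. of Math.} 174, 519--541.
\bibitem{Pisier} G. Pisier (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.
\bibitem{Poskitt} D. S. Poskitt (2007). Autoregressive approximation in nonstandard situations: the fractionally integrated and non-invertible cases. \emph{Ann. Inst. Statist. Math.} 59, 697--725.
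\bibitem{Salem} R. Salem (1951). On singular monotonic functions whose spectrum has a given Hausdorff dimension. \emph{Ark. Mat.} 1, 353--365.
\bibitem{SangSun} H. Sang and Y. Sun (2011). Simultaneous sparse model selection and coefficient estimation for heavy-tailed autoregressive processes. arXiv:1112.2682.
\bibitem{Schick} A. Schick (1986). On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.} 14, 1139--1151.
\bibitem{SSW} L. A. Shepp, D. Slepian and A. D. Wyner (1980). On prediction of moving-average processes. \emph{Bell System Tech. J.} 59, 367--415.
\end{thebibliography}

\end{document}
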